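\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\allowdisplaybreaks

\title{Asymptotic Fair Division: Linearly Many Goods or Chores\\ Suffice under Common and Private Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ agents have i.i.d.\ uniformly random additive values, $2n$ chores make an envy-free allocation likely, whereas order $n\log n/\log\log n$ goods can be needed.
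We show that this gap disappears once items vary randomly in quality, even if the underlying preferences are adversarial.
Take any additive instance with values in $[-1,1]$.
Add to each item a quality shared by all agents, drawn independently and uniformly from $[0,\sigma]$ for a fixed $\sigma\in(0,1]$, and perturb each individual value by independent noise, whose width may be as small as $n^{-c}$.
We prove that with high probability an envy-free allocation exists whenever there are at least $Cn/\sigma$ items, where $C,c>0$ are absolute constants.
The result covers goods, chores, and mixtures of the two, and the order $n/\sigma$ is optimal for both goods and chores.
With the shared qualities alone, a subsidy of $n^{-c}$ per agent eliminates envy with high probability.
\end{abstract}

\section{Introduction}

An allocation of items is \emph{envy-free} if every agent likes her own bundle at least as much as any other.
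With indivisible items this requirement cannot always be met, and asymptotic fair division asks how many items make it likely to be met.
\citet{Dickerson14} began this study by showing that $m=\Omega(n\log n)$ random goods suffice for $n$ agents.
For i.i.d.\ values whose density on $[0,1]$ is bounded above and below by positive constants, the answer is now known up to a constant factor.
For goods, $m=\Omega(n\log n/\log\log n)$ is sufficient, and it is necessary unless $m$ is nearly divisible by $n$ \citep{MS20,MS21}.
For chores, \citet{MS25} showed that $m\ge 2n$ is already enough.
They concluded that chores are easier than goods, and asked whether such results persist under weaker assumptions.

The i.i.d.\ model is restrictive in two ways.
It makes all items statistically alike, although agents usually agree that some are better than others.
It also makes the agents' preferences unrelated to each other.
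Several papers relax these assumptions.
The bound $m=\Omega(n\log n)$ for goods extends to agent-specific distributions \citep{BaiGo22} and to item-specific ones \citep{Kale25}; the linear bound for envy-free allocation of goods in the latter paper requires $n$ to divide $m$.
\citet{BaiFeGo22} start from an arbitrary instance and give conditions under which independent random boosts create an envy-free allocation.
\citet{Benade24} and \citet{Manurangsi26} randomly rename the items of each agent, and their high-probability guarantees require a superquadratic number of items.
We are not aware of an earlier linear bound for perturbations of an arbitrary instance.

In this paper, we prove such a bound.
It is the same for goods and for chores, and it requires no divisibility.

\subsection{Our Contributions}

Agent $i$ has a \emph{base value} $v_i(j)\in[-1,1]$ for item $j$.
Each item also has a \emph{quality} $q_j$, drawn uniformly from $[0,1]$ independently of everything else.
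Utilities are additive, with
\[
u_i(j)=v_i(j)+\sigma q_j ,
\]
where $\sigma\in(0,1]$ is fixed.
A negative utility represents a chore.
Our main result is the following.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ such that the following holds for every fixed $\sigma\in(0,1]$.
Suppose that the base values are independent, and that each has its own density on $[-1,1]$, bounded above by $n^c$.
If $m\ge Cn/\sigma$, then with high probability there is an envy-free allocation of all the items.
\end{theorem}

This is a smoothed guarantee in the sense of \citet{SpielmanTeng04} and \citet{BeierVo06}.
An adversary may confine each base value to an interval of length $n^{-c}$ of its choice.
The agents may therefore be nearly identical, form clusters of any sizes, or disagree about which items are goods.
The theorem also applies to i.i.d.\ uniform goods, for which any fixed $\sigma>0$ lowers the threshold from $\Theta(n\log n/\log\log n)$ to $\Theta(n)$.

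Some assumption on the base values is necessary, since identical agents almost surely have no envy-free allocation.
Without any such assumption, the $m$ qualities still remove nearly all envy.

\begin{theorem}\label{thm:subsidy}
There are absolute constants $C,c>0$ such that the following holds for every fixed $\sigma\in(0,1]$ and all deterministic base values in $[-1,1]$.
If $m\ge Cn/\sigma$, then with high probability some allocation becomes envy-free after each agent is paid a subsidy between $0$ and $n^{-c}$.
\end{theorem}

In the worst case, the subsidy needed per agent is the largest absolute value of an item \citep{HalpernShah19,Brustle20,Lu26}.
Even for i.i.d.\ goods, a constant average subsidy is needed when $m/n$ tends to a non-integer \citep{Wu26}.
Finally, a simple example shows that the order $n/\sigma$ in Theorem~\ref{thm:main} cannot be improved, either for goods or for chores.

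\begin{theorem}\label{thm:lower}
Suppose that all base values lie in $[1-\sigma,1]$, or that all lie in $[-1,-1+\sigma]$.
If $m\le(\frac1{2\sigma}-1)n$ and $n$ does not divide $m$, then no allocation is envy-free.
\end{theorem}

Our positive results concern existence only.
We do not give a polynomial-time algorithm, and our constant $C$ is very large.

\subsection{Overview of Proofs}

Every instance has an allocation that is envy-free if the agents pay suitable bounded prices for their bundles \citep{Brustle20}.
Quality is valued equally by everyone, so it acts like money.
We would like to move it between bundles until the prices are nearly equal, which gives \textbf{Theorem~\ref{thm:subsidy}}.
For \textbf{Theorem~\ref{thm:main}}, we first use the private noise on $O(n)$ items to create a small strict margin, which then absorbs the remaining price differences.
The idea of spending a margin created in a first stage also appears in \citet{MS25}.

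The difficulty is that quality can only move together with an item, and moving an item changes $n$ adversarial base values.
We overcome this in three steps.
\begin{itemize}
\item \underline{Packets}.
We compute prices for \emph{all} $k$-item subsets of a pool at once, as if they were separate objects.
Each agent then has polynomially many interchangeable packets to choose from.
\item \underline{Almost all agents}.
Unused items must also be allocated, so they affect the prices we want to correct.
We therefore fix the set of used items in advance, up to a small reserve, and vary only how it is split into packets.
An expansion property lets us route any bounded price correction as a flow, and a hypergraph matching theorem realizes this flow.
This handles all but $O(n^{1-\eta})$ agents, for a constant $\eta>0$, and these exceptional agents are known beforehand.
\item \underline{The remaining agents}.
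Each exceptional agent chooses among many private packets.
Her choice changes the unused items, and hence the correction that she needs.
We resolve this circularity with an isoperimetric lemma: arbitrarily overwriting one random entry of a long random vector is, in distribution, almost the same as moving every entry slightly.
\end{itemize}
The use of a reserve and a final repair follows the pattern of the absorbing method \citep{RRS06,DP24}.

\section{Preliminaries}

Let $N$ be the set of $n$ agents and $M$ the set of $m$ items.
For $S\subseteq M$, we write $u_i(S)$, $v_i(S)$, and $q(S)$ for the corresponding sums.
An allocation of $S$ is a partition $(A_1,\dots,A_n)$ of $S$.
It is envy-free if $u_i(A_i)\ge u_i(A_{i'})$ for all $i,i'\in N$.

We assume throughout that $n$ is sufficiently large.
``With high probability'' means with probability $1-o(1)$ as $n\to\infty$, uniformly over $m$ and over the admissible base values or distributions.
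Asymptotic notation may hide a dependence on $\sigma$ and on other fixed parameters.
Constants called absolute have no such dependence.

\subsection{Concentration and Coupling}

Besides the Chernoff bound, we use the following inequality.
Its failure probability allows union bounds over polynomially many events, which we take without further comment.

\begin{lemma}[\citealp{McDiarmid89}]\label{lem:mcd}
Let $F$ be a function of independent random variables that changes by at most $c_l$ when the $l$-th variable changes.
Then $|F-\E F|\le(\sum_l c_l^2)^{1/2}\log n$ with probability at least $1-2e^{-2\log^2n}$.
\end{lemma}

\begin{lemma}[\citealp{Strassen65}]\label{lem:strassen}
Let $Q,U$ be distributions on a finite metric space, and let $H_r$ be the set of points within distance $r$ of $H$.
If $Q(H)\le U(H_r)+\eps$ for every set $H$, then $Q$ and $U$ can be coupled to be within distance $r$ with probability at least $1-\eps$.
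\end{lemma}

We also need random variables with a constant sum.
For $|y|\le1/6$, let $f_y(x)=1+12y(x-\frac12)$.
This is a monotone density on $[0,1]$ with mean $\frac12+y$.
\citet{WangWang11} proved that if a monotone density on $[0,1]$ has its mean in $[1/g,1-1/g]$, then $g$ variables with this density can be coupled to have a constant sum.
This applies to $f_y$ for every $g\ge3$.

\begin{lemma}\label{lem:mix}
For each $k\ge6$ there is $\eps_k\in(0,1/24]$ with the following property.
If $6\le b\le k$, $|y_0|\le1/12$, and $|y_j-y_0|\le\eps_k$ for $j=1,\dots,b$, then there are random variables with densities $f_{y_1},\dots,f_{y_b}$ whose sum is always $b/2+\sum_{j=1}^b y_j$.
\end{lemma}

\begin{proof}
Let $\bar y$ be the average of $y_1,\dots,y_b$, so $|\bar y|\le1/8$.
Since $f_y$ is affine in $y$, taking mixtures shows that the realizable vectors with average $\bar y$ form a convex set.
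For a set $U$ of three coordinates, the vectors $\bar y\ind\pm\frac1{24}(\ind_U-\frac3b\ind)$ are realizable: apply the result of Wang and Wang to $U$ and to its complement.
The vectors $\ind_U-\frac3b\ind$ span the zero-sum subspace.
Hence the convex set contains a relative ball around $\bar y\ind$ whose radius depends only on $b$.
\end{proof}

\subsection{Matchings and Expansion}

The \emph{codegree} of a set of vertices in a hypergraph is the number of edges containing it.
In a weighted hypergraph, degrees and codegrees refer to total weight.

\begin{lemma}[Nibble with reserves; \citealp{DP22}; {\citealp[Theorem 2.8]{DP24}}]\label{lem:nibble}
For every integer $r\ge2$ and $\beta\in(0,1)$ there is $\alpha\in(0,1)$ such that the following holds for all large $\Lambda$.
Let $G_1,G_2$ be edge-disjoint hypergraphs with edges of size at most $r$, and let $\cA=V(G_1)\cap V(G_2)$.
Suppose that
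\begin{itemize}
\item each edge of $G_2$ has exactly one vertex in $\cA$;
\item $G_1$ and $G_2$ each have maximum degree at most $\Lambda$, and all pairs have codegree at most $\Lambda^{1-\beta}$ in $G_1\cup G_2$;
\item each vertex of $\cA$ has degree at least $(1-\Lambda^{-\beta})\Lambda$ in $G_1$ and at least $\Lambda^{1-\alpha}$ in $G_2$.
\end{itemize}
Then $G_1\cup G_2$ has a matching that covers $\cA$.
\end{lemma}

The cited statement is for $r$-uniform hypergraphs; the version above follows by padding each edge with new vertices of its own.

The \emph{conductance} $\Phi$ of a weighted graph is the minimum, over all cuts, of the weight of the cut divided by the smaller of the total degrees of its two sides.
If $\lambda_2$ is the second largest eigenvalue of the normalized adjacency matrix, Cheeger's inequality states that $(1-\lambda_2)/2\le\Phi\le\sqrt{2(1-\lambda_2)}$ \citep{Chung97}.

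\subsection{Prices}

\begin{definition}
A \emph{priced allocation} of $S\subseteq M$ with \emph{margin} $\Delta\ge0$ is an allocation of $S$ together with $p\in\R^n$ such that
\[
u_i(A_i)-p_i\ge u_i(A_{i'})-p_{i'}+\Delta\qquad\text{for all distinct }i,i'\in N.
\]
The margin is zero unless specified.
\end{definition}

Priced allocations of disjoint sets can be merged by adding their prices.
Moreover, if the inequalities hold for $v$ with prices $p_i$, then they hold for $u$ with prices $p_i+\sigma q(A_i)$.

The next lemma is a version of the iterated matching argument of \citet{Brustle20} in which each agent takes many objects per round.

\begin{lemma}\label{lem:rounds}
Consider a set of objects whose number is a positive multiple of $Rn$, with values $v_i(B)\in[-k,k]$.
The objects can be split into equally large \emph{regions} $\cR_{i,t}$, for $i\in N$ and $1\le t\le R$, and given prices $p(B)\ge0$, so that every choice of $B_{i,t}\in\cR_{i,t}$ satisfies
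\[
v_i(B_{i,t})-p(B_{i,t})\ge v_i(B_{i',t})-p(B_{i',t})
\quad\text{and}\quad
\sum_{t'=1}^R p(B_{i,t'})\le2k
\qquad\text{for all }i,i',t.
\]
\end{lemma}

\begin{proof}
In round $t$, choose the regions $\cR_{i,t}$ from the remaining objects so as to maximize the total value to their owners.
This is a transportation problem.
Duality gives numbers $\alpha_i$ and nonnegative prices with $v_i(B)\le\alpha_i+p(B)$ for all remaining $B$.
Equality holds on $\cR_{i,t}$, and objects not assigned in this round have price zero in this round.
Each object keeps the price from the round in which it is assigned.
This proves the first inequality.

In the last round, shift the prices so that some object $B^*$ has price zero, and write $B_{i,R+1}=B^*$.
Then $p(B_{i,t})\le v_i(B_{i,t})-v_i(B_{i,t+1})$ for all $t$, and the sum telescopes.
\end{proof}

Apply the lemma to single items and the utilities $u$, padding with worthless items so that each region is a singleton.
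It follows that \emph{every set of items has a priced allocation with prices in $[0,4]$}.
For small sets we need to know in advance who will be affected.

\begin{lemma}\label{lem:local}
Let $O\subseteq M$ with $|O|<n$.
There is a set $T_O$ of $|O|$ agents such that every $O'\subseteq O$ has a priced allocation in which each agent gets at most one item, and agents outside $T_O$ get nothing and have price zero.
The prices are $\tilde p_i+\sigma q(A_i)$ with $|\tilde p_i|\le1$, and $T_O$, $A$, and $\tilde p$ do not depend on the qualities.
\end{lemma}

\begin{proof}
Let $\mu$ be a matching of all of $O$ to agents that has maximum base value, and let $T_O$ be the set of agents it uses.
Among the optimal matchings of all of $O'$, let $\mu'$ share the most edges with $\mu$.
If $\mu'$ uses an agent outside $T_O$, the alternating path starting at this agent ends at an agent used only by $\mu$.
Exchanging edges along the path gives matchings of $O$ and $O'$ with the same combined value, so both are optimal.
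This contradicts the choice of $\mu'$.

Now give the unmatched agents worthless items and take dual prices $\tilde p$.
The worthless items have a common price, which we shift to zero.
Comparing any item with a worthless one, from the viewpoint of each of the two holders, gives $|\tilde p_i|\le1$.
\end{proof}

\section{Equalizing Prices}\label{sec:equal}

In this section the base values are fixed and arbitrary.
Let $\alpha$ be given by Lemma~\ref{lem:nibble} for $r=701$ and $\beta=1/3$, and set
\[
\eta=\min\{\alpha/3,\ 1/280000\},\qquad D=\lceil n^{\eta/20}\rceil,\qquad \delta=1/D .
\]
We divide $[0,1]$ into $D$ \emph{cells} of length $\delta$.
Our goal is to show that random qualities can cancel any bounded price differences.

\begin{theorem}\label{thm:equal}
For every $b_0\ge0$ there is $C_0$, depending only on $b_0$, with the following property.
Fix $p^0\in[-b_0,b_0]^n$ and a set $M'$ of at least $C_0n/\sigma$ items.
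With high probability over its qualities, $M'$ has a priced allocation such that the numbers $p_i^0+p_i$ differ from one another by $O(\delta)$.
\end{theorem}

\subsection{Packets}\label{sec:packets}

Nothing in this subsection depends on the qualities, apart from the price formula \eqref{eq:price}.
Fix $\gamma\in(0,1/20]$ and a positive integer $R$, and let
\[
a=\lceil5/\gamma\rceil,\qquad k=7a,\qquad \kappa=n^{\gamma-1}.
\]
A \emph{pool} is a set $\Omega$ of $100k^2Rn$ items, a \emph{packet} is a $k$-subset of $\Omega$, and a \emph{slot} of agent $i$ is a pair $s=(i,t)$ with $1\le t\le R$.
The number of packets, $\frac{|\Omega|}{k}\binom{|\Omega|-1}{k-1}$, is divisible by $Rn$.
Apply Lemma~\ref{lem:rounds} to all packets, with their base values, to obtain regions $\cR_s$.
Any pairwise disjoint choice of $B_s\in\cR_s$ is then a priced allocation of its union, in which agent $i$ has price
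\begin{equation}\label{eq:price}
\sum_t p(B_{i,t})+\sigma\sum_t q(B_{i,t}),\qquad\text{where }0\le\sum_t p(B_{i,t})\le2k .
\end{equation}

Give all packets the same \emph{mass}, so that each region has mass $1$.
The packets containing a given item have total mass $1/(100k)$.
Those containing $l$ given items have total mass at most $Rn^{1-l}$.

A region may rely heavily on a few items.
We isolate these by a spread decomposition, as in \citet{ALWZ21} and \citet{KZ24}.
Split each region into at most $n$ classes according to $\lfloor p(B)/\delta\rfloor$.
While the remaining part of a class has mass at least $n^{-3}$, take an inclusion-maximal set $J$ that lies in at least a $\kappa^{|J|}$ fraction of its packets, and remove the packets containing $J$.
The removed packets form a \emph{piece} with \emph{core} $J$, and the sets $B\setminus J$ are its \emph{petals}.
By maximality,
\begin{equation}\label{eq:spread}
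\text{any set $U$ of items lies in at most a $\kappa^{|U|}$ fraction of the petals of a piece.}
\end{equation}
Since $\kappa^{|J|}n^{-3}\le Rn^{1-|J|}$, we have $|J|\le a$.
From now on we discard the packets that belong to no piece.
Their mass is at most $n^{-2}$ in each region.

We will select a \emph{default} packet $B_s\in\cR_s$ for each slot, and a set $V\subseteq\Omega$ of available items.
Given these, an \emph{edge} is a pair $e=(s,S)$, where $S\subseteq V$ is a petal of the piece containing $B_s$.
The edges of each slot receive equal weights $w(e)$ summing to $1$.
Let $\ell(j)$ be the total weight of the edges whose petal contains $j$, and let $\ell(Z)=\sum_{j\in Z}\ell(j)$.
Let $\partial(Z)$ be the total weight of the edges whose petal meets both $Z$ and $V\setminus Z$.

\begin{lemma}\label{lem:select}
There are pairwise disjoint defaults and a set $V$ disjoint from them such that:
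\begin{enumerate}
\item[(a)] at least $9/10$ of the petals of each piece lie in $V$;
\item[(b)] $\ell(j)\le1/10$ for every $j\in V$;
\item[(c)] if $\gamma=1/20$, then for an absolute constant $C_1$ and every $Z\subseteq V$ with $z:=|Z|/|\Omega|\le2/3$,
\[
\ell(Z)+z^{a+1}Rn\le C_1\partial(Z)+O(n^{2/3}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $B'_s\in\cR_s$ uniformly and independently.
For any fixed set of at most $k$ items, the expected number of packets $B'_s$ meeting it is at most $(1+o(1))/100\le1/90$.

We first use the induction behind the local lemma \citep{EL75,HSS11}.
For a set $I$ of slots, let $E_I$ be the event that the packets $B'_s$ with $s\in I$ are pairwise disjoint.
We claim that $\Pr[E_{I\cup\{s\}}]\ge\Pr[E_I]/2$ for $s\notin I$.
Indeed, by induction on $|I|$,
\[
\Pr[E_I]-\Pr[E_{I\cup\{s\}}]\le\sum_{s'\in I}\Pr[B'_s\cap B'_{s'}\ne\emptyset]\cdot\Pr[E_{I\setminus\{s'\}}]\le\tfrac{2}{90}\Pr[E_I].
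\]
Let $(B''_s)$ be an independent copy of $(B'_s)$, conditioned on all its packets being disjoint.
By the claim, this conditioning increases the probability of an event about $l$ slots by a factor of at most $2^l$.

Let $g$ be a function from packets to $[0,g_{\max}]$, and put $\mu=\sum_s\E g(B'_s)$ and $G=\sum_s(g(B'_s)+g(B''_s))$.
Expanding $\prod_s(1+(e^{g(B''_s)/g_{\max}}-1))$ and using the bound just obtained gives $\E e^{G/g_{\max}}\le e^{3(e-1)\mu/g_{\max}}$.
Hence, with probability at least $1-e^{-\log^2n}$,
\begin{equation}\label{eq:tail}
G\le6\mu+g_{\max}\log^2n .
\end{equation}

Let $V$ consist of the items in neither sample, so $|V|\ge0.98|\Omega|$.
Say that $s$ \emph{switches} if $B'_s$ is disjoint from all other packets of both samples.
Set $B_s=B'_s$ if $s$ switches, and $B_s=B''_s$ otherwise.
These defaults are pairwise disjoint.
We show that (a)--(c) hold with high probability.

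For (a), fix a piece and let $g(B)$ be the fraction of its petals that meet $B$.
Then $g_{\max}=k\kappa$ and $\mu\le1/90$, so \eqref{eq:tail} gives $G\le1/10$.

For (b), let $\ell_0(j)\le1/(100k)$ be the mass of the packets whose petal contains $j$.
Let $g(B)$ be the fraction of petals containing $j$ in the piece of $B$.
Then $g_{\max}=\kappa$ and $\mu=(1+o(1))\ell_0(j)$.
By \eqref{eq:tail} and (a),
\begin{equation}\label{eq:load}
\ell(j)\le8\ell_0(j)+n^{-1/2}\le1/10 .
\end{equation}

For (c), we compare the edges with the family of all packets inside $V$.
Let $\ell_V(j)$ and $K_V(j,j')$ be the masses of the packets inside $V$ whose petal contains $j$, respectively both $j$ and $j'$.
Let $g(B)$ be the mass of the packets that have $j$ in their petal and meet $B\setminus\{j\}$.
Then $g_{\max}=O(1/n)$ and $\mu\le\ell_0(j)/90$, so
\begin{equation}\label{eq:loadV}
\ell_V(j)\ge\ell_0(j)/2-n^{-1/2}\qquad\text{for all }j\in V .
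\end{equation}
We next claim that
\begin{equation}\label{eq:pairs}
\sum_{e=(s,S):\,j,j'\in S}w(e)\ge K_V(j,j')/2-n^{-4/3}\qquad\text{for all distinct }j,j'\in V .
\end{equation}
Fix $(B''_s)$, with union $W$, such that at most $1/10$ of the petals of any piece meet $W$.
For fixed $j,j'\in\Omega$, call a petal $S$ \emph{free} if it contains $j$ and $j'$, avoids $W$, and $S\setminus\{j,j'\}$ avoids every $B'_s$.
Let $F$ be the sum, over the switching slots $s$, of the fraction of free petals in the piece of $B'_s$.
When $j,j'\in V$, the left side of \eqref{eq:pairs} is at least $F$.

To bound $\E F$, draw $B'_s$ and then a uniform petal $S$ of its piece, whose core we call $J$.
The packet $J\cup S$ is uniform in $\cR_s$, and given this packet, $B'_s$ is uniform in its piece.
Suppose that $J\cup S$ avoids $W$.
Then $B'_s$ avoids $W\cup S$ with probability at least $9/10-k\kappa$.
Given this, no other $B'_{s'}$ meets $B'_s\cup S$ with probability at least $1-2/90$.
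Thus $\E F$ is at least half the mass of the packets that avoid $W$ and have $j,j'$ in their petal, and this mass is at least $K_V(j,j')$.

Changing one $B'_s$ changes whether another slot switches for at most $2k$ slots, because switching packets are disjoint.
By \eqref{eq:spread}, it therefore changes $F$ by at most $(2k+1)\kappa^2+2kRn\kappa^3=O(n^{-1.85})$.
Lemma~\ref{lem:mcd} bounds the deviation of $F$ by $O(n^{-1.35}\log n)$, which proves \eqref{eq:pairs}.

Now let $\partial_V(Z)$ be the mass of the packets inside $V$ whose petal meets both $Z$ and $V\setminus Z$.
Cores have at most $a$ items, so every undiscarded packet with $a+1$ items in $Z$ and the rest in $V\setminus Z$ counts towards $\partial_V(Z)$.
As $|V\setminus Z|\ge0.3|\Omega|$, we obtain $\partial_V(Z)\ge c_0z^{a+1}Rn-o(1)$ for an absolute constant $c_0>0$.
The packets whose petal lies inside $Z$ have mass at most $2^kz^{a+1}Rn$, so
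\[
\sum_{j\in Z}\ell_V(j)\le k\big(\partial_V(Z)+2^kz^{a+1}Rn\big).
\]
By \eqref{eq:load} and \eqref{eq:loadV}, $\ell(Z)\le16\sum_{j\in Z}\ell_V(j)+O(\sqrt n)$.
By \eqref{eq:pairs}, $\partial_V(Z)\le2k^2\partial(Z)+O(n^{2/3})$.
These four estimates give (c).
\end{proof}

\subsection{Almost All Agents}

Take $\gamma=1/20$, so that $a=100$, $k=700$, and $\eta\le1/(400k)$.
It is important in the next lemma that the three sets are chosen before the vector $p$.

\begin{lemma}\label{lem:bulk}
There is an absolute constant $\eps>0$ such that the following holds for every fixed $R$ and every pool $\Omega$.
There are disjoint sets $Y,O\subseteq\Omega$ and a set $T_0\subseteq N$, independent of the qualities, with $|O|,|T_0|=O(n^{1-\eta})$ and the following property.
Fix any $p\in\R^n$ with $2\|p\|_\infty+2k\le\eps\sigma R$.
With high probability over the qualities of $Y\cup O$, uniformly in $p$, some set between $Y$ and $Y\cup O$ has a priced allocation with prices $p'_i\in[0,2k+\sigma kR]$ such that, for some $p^*\in\R$,
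\[
p_i+p'_i=p^*+O(\delta)\qquad\text{for all }i\notin T_0 .
\]
\end{lemma}

\begin{proof}
Start from Lemma~\ref{lem:select}, and let $\rho=n^{-\eta}$.
Write $J_s$ for the core of the default $B_s$, and regard an edge $(s,S)$ as the vertex set $\{s\}\cup S$.

\medskip\noindent
\underline{Step 1: Pruning to an expander.}
Let $\tau(Z)\le\ell(Z)$ be the weight of the edges meeting $Z$.
Choose $Z_0\subseteq V$ to maximize
\[
\tau(Z)+\rho|Z|-2C_1\partial(Z)
\]
subject to $|Z|\le2|\Omega|/3$.
The maximum is nonnegative, so Lemma~\ref{lem:select}(c) gives $\partial(Z_0)=O(\rho n)$.
Using it again, we get $\tau(Z_0)=O(\rho n)$ and $|Z_0|=o(n)$.

Delete $Z_0$ and all edges meeting it, and let $\tau',\partial'$ refer to what remains.
For $Z\subseteq V\setminus Z_0$ we have $\tau(Z_0\cup Z)=\tau(Z_0)+\tau'(Z)$ and $\partial(Z_0\cup Z)\le\partial(Z_0)+\partial'(Z)$.
The maximality of $Z_0$ therefore yields
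\begin{equation}\label{eq:pruned}
\tau'(Z)+\rho|Z|\le2C_1\partial'(Z)\qquad\text{whenever }|Z|\le|\Omega|/2 .
\end{equation}
Call a slot \emph{light} if its remaining weight is below $1/2$.
There are $O(\rho n)$ light slots.
Rescale the weights of each other slot to sum to $1$.
From now on, $w$ denotes the new weights and $\ell_j$ the new degree of item $j$.
By \eqref{eq:pruned} for singletons and Lemma~\ref{lem:select}(b), we have $\rho/(2C_1)\le\ell_j\le1/5$.
By \eqref{eq:spread},
\begin{equation}\label{eq:codeg}
\text{pairs of vertices have codegree }O(n^{-0.9})\text{ and triples have codegree }O(n^{-1.85}).
\end{equation}

Consider the graph on the remaining items in which $\{j,j'\}$ has weight $K(j,j')$ equal to its codegree.
The degree $\deg_j$ of $j$ lies in $[\ell_j,k\ell_j]$.
A set $Z$ has total degree at most $2k^2\tau'(Z)$ and cut weight at least $\partial'(Z)$.
So \eqref{eq:pruned} shows that the conductance is at least $1/(4k^2C_1)$.
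By Cheeger's inequality, the normalized adjacency matrix $\bP$ has $\lambda_2\le1-2c_1$ for an absolute constant $c_1\in(0,1/2)$.

\medskip\noindent
\underline{Step 2: Choosing the items to be used.}
Put $\ell_s=1$ for every slot.
Independently label each vertex $\zeta$ \emph{main} with probability $\pi_\zeta=(1-\rho)\ell_\zeta$, \emph{reserve} with probability $\rho\ell_\zeta$, and unused otherwise.
Let $X$ be the set of main items, and let $\cA$ consist of $X$ and the main slots that are not light.
An edge is \emph{main} if all its vertices are main.
It is \emph{reserve} if one of its vertices is in $\cA$ and the others are reserve.
Let $\psi(e)$ be the product of the probabilities of the labels that the vertices of $e$ received, and define
\[
x(e)=\frac{(1-\rho)w(e)}{\psi(e)}\ \text{ for main edges},\qquad
x(e)=\frac{\rho\, w(e)}{4k\,\psi(e)}\ \text{ for reserve edges}.
\]
All other edges have $x(e)=0$.
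Since $\psi(e)=\Omega(\rho^{2k+2})$, our choice of $\eta$ ensures that
\begin{equation}\label{eq:mult}
D^kx(e)\le n^{0.01}w(e).
\end{equation}

Conditioned on the label of a vertex, its expected $x$-degrees are as follows.
\begin{itemize}
\item In main edges, they equal $1$ for a vertex of $\cA$ and are at most $1$ for a light main slot.
\item In reserve edges, they are at least $\rho/(4k)$ and at most $1/4$ for a vertex of $\cA$, and at most $1/4$ for a reserve vertex.
\end{itemize}
By \eqref{eq:codeg} and \eqref{eq:mult}, any other label changes such a degree by $O(n^{-0.89})$.
Lemma~\ref{lem:mcd} shows that, with high probability, all these degrees are within $n^{-1/3}$ of their expectations.

For distinct $j,j'\in X$, let $K^x(j,j')$ be their $x$-codegree in main edges, and let $\tilde K(j,j')=K(j,j')/(\pi_j\pi_{j'})$.
Any other label changes $K^x(j,j')$ by $O(n^{-1.84})$, so with high probability
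\begin{equation}\label{eq:Kx}
|K^x(j,j')-(1-\rho)\tilde K(j,j')|\le n^{-4/3}.
\end{equation}
Lemma~\ref{lem:mcd} also shows that each $j\in X$ has $\tilde K$-degree $(1+o(1))\deg_j/\pi_j\ge1-o(1)$.

We check that expansion survives the sampling.
Let $\bS$ be the diagonal matrix with entries $\ind[j\in X]/\pi_j$.
Let $\Pi$ be the orthogonal projection onto the eigenvectors of $\bP$ with eigenvalue at least $\rho^2$.
The entries of $\bP$ are $O(n^{-0.9}/\rho)$, so $\Pi_{jj}\le(\bP^2)_{jj}/\rho^4\le n^{-0.7}$.
Therefore
\[
\E\|\Pi(\bS-I)\Pi\|_F^2=\sum_j\var(\bS_{jj})\,\Pi_{jj}^2=o(1),
\]
and with high probability $\|\bS^{1/2}\Pi\bS^{1/2}\|=\|\Pi\bS\Pi\|\le1+o(1)$.
In the semidefinite order, $\bP$ is at most $(1-2c_1)\Pi+\rho^2I$ plus a matrix of rank one.
As $\rho^2\|\bS\|=O(\rho)$, the second eigenvalue of $\bS^{1/2}\bP\bS^{1/2}$ is at most $1-2c_1+o(1)$.

The normalized adjacency matrix of $\tilde K$ is obtained from $\bS^{1/2}\bP\bS^{1/2}$, restricted to $X$, by multiplying on both sides by a diagonal matrix $I+o(1)$.
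Its second eigenvalue is thus at most $1-c_1$.
Cheeger's inequality and \eqref{eq:Kx} give
\begin{equation}\label{eq:cut}
\sum_{j\in Z,\ j'\in X\setminus Z}K^x(j,j')\ge\frac{c_1}{4}\min\{|Z|,|X\setminus Z|\}\qquad\text{for all }Z\subseteq X .
\end{equation}

Fix a labeling that has all these properties and $O(\rho n)$ reserve vertices.
Let $Y$ consist of $X$ and all cores $J_s$.
Let $O$ consist of the reserve items and the default petals $B_s\setminus J_s$ of the slots outside $\cA$.
Let $T_0$ be the set of owners of the slots outside $\cA$.

\medskip\noindent
\underline{Step 3: Routing the corrections.}
Now let $p$ be given.
Put $\hat p_i=p_i+\sum_tp(B_{i,t})$, using the default packets.
For a slot $s$ of agent $i$, let $d_s=(\bar p-\hat p_i)/(\sigma R)$.
Here $\bar p$ is the weighted average of the $\hat p_i$ for which $\sum x(e)d_s=0$, the sum being over main edges $e=(s,S)$.
The assumption on $p$ gives $|d_s|\le\eps$.

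For $j\in X$, let $g_j$ be the sum of $x(e)d_s/|S|$ over the main edges $e=(s,S)$ containing $j$.
Then $|g_j|\le\eps$ and $\sum_jg_j=0$.
By \eqref{eq:cut} and the max-flow min-cut theorem, there is an antisymmetric function $F$ on $X\times X$ with
\[
|F|\le4\eps/c_1\qquad\text{and}\qquad\sum_{j'\ne j}K^x(j,j')F(j,j')=-g_j .
\]
Extend $F$ by zero, and for $e=(s,S)$ and $j\in S$ define $y(e,j)=d_s/|S|+\sum_{j'\in S}F(j,j')$.
With $\eps=\eps_k/(1+4k/c_1)$, we have $|y(e,j)|\le\eps_k$ and
\begin{equation}\label{eq:balance}
\sum_{j\in S}y(e,j)=d_s\quad\text{for every edge},\qquad
\sum_{\text{main }e\ni j}x(e)y(e,j)=0\quad\text{for every }j\in X .
\end{equation}

\medskip\noindent
\underline{Step 4: Revealing the qualities.}
Let $\bar q_j$ be the midpoint of the cell containing $q_j$.
For a main or reserve edge $e=(s,S)$, put $y_0=-\sum_{j\in J_s}(\bar q_j-\frac12)/|S|$.
Since $|J_s|\le a$ and $|S|\ge6a$, we have $|y_0|\le1/12$.
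Let $(\xi_j)_{j\in S}$ be auxiliary variables from Lemma~\ref{lem:mix}, with densities $f_{y_0+y(e,j)}$, and define
\[
h(e)=D^{|S|}\cdot\Pr_\xi[\,\xi_j\text{ lies in the same cell as }q_j\text{ for all }j\in S\,]\le D^k .
\]
If $h(e)>0$, the constant sum of the $\xi_j$ and \eqref{eq:balance} imply that
\begin{equation}\label{eq:target}
|q(J_s\cup S)-k/2-d_s|\le k\delta .
\end{equation}

Conditioned on the qualities of $J_s$, the mean of $h(e)$ is $1$.
Conditioned instead on $q_j$ for one $j\in S$, its mean is
\[
1+12\,y(e,j)(\bar q_j-\tfrac12)\in[\tfrac12,\tfrac32],
\]
because $f_y$ is affine in $y$ and $y_0$ has mean zero.
Consider the weights $x(e)h(e)$.
For an item, condition on its quality; for a slot, condition on the qualities of its core.
By \eqref{eq:balance}, the expected degree of the vertex in main edges equals its $x$-degree.
Its expected degree in reserve edges is between $1/2$ and $3/2$ times its $x$-degree.

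The cores are pairwise disjoint and avoid $V$.
Hence, by \eqref{eq:codeg} and \eqref{eq:mult}, any other quality changes these degrees by $O(n^{-0.89})$.
With high probability, they are all within $n^{-1/3}$ of their conditional expectations.

\medskip\noindent
\underline{Step 5: Rounding.}
Keep each edge independently with probability $\sqrt n\,x(e)h(e)$, which is $o(1)$.
Let $G_1$ and $G_2$ consist of the kept main and reserve edges, respectively.
By the Chernoff bound, the following hold with high probability.
\begin{itemize}
\item All degrees in $G_1$ and in $G_2$ are at most $\Lambda:=(1+n^{-1/5})\sqrt n$.
\item Every vertex of $\cA$ has degree at least $(1-n^{-1/5})\sqrt n\ge(1-\Lambda^{-1/3})\Lambda$ in $G_1$, and at least $\rho\sqrt n/(20k)\ge\Lambda^{1-\alpha}$ in $G_2$.
\item All pairs have codegree at most $\log^2n$.
\end{itemize}
Lemma~\ref{lem:nibble} gives a matching that covers $\cA$.
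A slot covered by an edge $(s,S)$ receives the packet $J_s\cup S$, and every other slot receives its default.
These packets are disjoint, cover $Y$, and lie in $Y\cup O$.
Let $p'$ be given by \eqref{eq:price}.

If $i\notin T_0$, all her slots are covered.
Each of her packets satisfies \eqref{eq:target}.
It also lies in the same piece as the default, so their prices differ by at most $\delta$.
Therefore
\[
p_i+p'_i=\hat p_i+\sigma kR/2+(\bar p-\hat p_i)+O(\delta)=\bar p+\sigma kR/2+O(\delta).\qedhere
\]
\end{proof}

\subsection{The Remaining Agents}

Consider arrays with $t$ rows, $L$ columns, and entries in $[D]=\{1,\dots,D\}$.
A \emph{view} is such an array with exactly one entry of each row left blank.
A \emph{completion rule} is an arbitrary function that takes a view and fills in its blanks.

\begin{lemma}\label{lem:overwrite}
For every completion rule and every integer $\nu\ge1$, a uniformly random array and a uniformly random view can be coupled so that, with probability at least $1-t(2D^5/L)^\nu$, the completed view differs from the array by at most $2\nu+1$ in every entry.
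\end{lemma}

\begin{proof}
Put $\theta=2D^5/L$, and suppose first that $t=1$.
Generate the view by erasing a uniformly random entry of a uniform $x\in[D]^L$.
Let $\tilde x$ be the completed view, with distribution $Q$.
Fix $H\subseteq[D]^L$, let $H_r$ be its $r$-neighborhood in the maximum norm, and let $\mu_r$ be the uniform measure of $H_r$.
By Lemma~\ref{lem:strassen}, it suffices to prove that $Q(H)\le\mu_{2\nu+1}+\theta^\nu$.
The view can then be sampled conditionally on $\tilde x$.

Let $\Gamma$ be the Markov operator under which every coordinate independently moves up or down by $1$ with probability $1/4$ each, staying put if the move would leave $[D]$.
It is symmetric.
On one coordinate its eigenvalues are $\cos^2(\pi l/(2D))$ for $0\le l<D$, and the nontrivial ones lie in $[0,1-D^{-2}]$.
For $g=\ind_{H_r}$, the quantity $\langle g,(I-\Gamma)g\rangle$ is the probability that a stationary step enters $H_r$ from outside.
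Hence
\begin{equation}\label{eq:iso}
\mu_r(1-\mu_r)/D^2\le\langle g,(I-\Gamma)g\rangle\le\mu_{r+1}-\mu_r .
\end{equation}

Let $f=\Gamma\ind_{H_{r+1}}$, which equals $1$ on $H$ and $0$ outside $H_{r+2}$.
A product eigenfunction that is nonconstant in $d$ coordinates has eigenvalue $\lambda\le(1-D^{-2})^d\le1/(1+d/D^2)$, so $d\lambda^2\le D^2(1-\lambda)$.
Write $\var_j$ for the variance over the $j$-th coordinate.
Expanding in eigenfunctions and using \eqref{eq:iso}, we get
\[
\sum_{j=1}^L\E\,\var_j(f)\le D^2(\mu_{r+2}-\mu_{r+1})\le D^2\mu_{r+2}(1-\mu_r).
\]
A uniform refilling of the blank would agree with the completion rule with probability $1/D$.
It follows that
\[
Q(H)\le\mu_{r+2}+\E(f(\tilde x)-f(x))^2
\le\mu_{r+2}+\frac{2D}{L}\sum_j\E\,\var_j(f)
\le\mu_{r+2}+\frac{\theta}{D^2}\mu_{r+2}(1-\mu_r).
\]
If $1-\mu_{r+2}\ge\theta(1-\mu_r)$ for some $r\in\{0,2,\dots,2\nu-2\}$, then \eqref{eq:iso} bounds the right side by $\mu_{r+3}\le\mu_{2\nu+1}$.
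Otherwise $1-\mu_{2\nu}\le\theta^\nu$, so $Q(H)\le1\le\mu_{2\nu+1}+\theta^\nu$.
This settles the case $t=1$.

For $t>1$, fix any value of the first row of the view, and apply the induction hypothesis to the other rows.
This expresses the rest of the view as a function of its first row, the rest of the array, and an independent random seed.
Now condition on the rest of the array and on the seed.
The entry written into the first blank is a function of the first row of the view alone, so we may couple the first rows using the case $t=1$.
Each of the two first rows is uniform under this conditioning.
Hence the array and the view are both uniform, and the inductive guarantee for the other rows still applies.
The failure probabilities add.
\end{proof}

We can now equalize all the prices.

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Keep $k=700$ and $\eps$ from Lemma~\ref{lem:bulk}.
Let $\gamma_2=\eta/10$ and $k_2=7\lceil5/\gamma_2\rceil$, and define
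\begin{align*}
b_1&=b_0+2k_2+1/\gamma_2+7, & R_1&=\lceil(2b_1+2k)/(\eps\sigma)\rceil,\\
b_2&=2b_1+3k+k(2b_1+2k)/\eps+3, & R_2&=\lceil2b_2/\sigma\rceil,\qquad \eps'=\frac1{k_2(2b_2+1)} .
\end{align*}
The numbers $b_1,b_2,\eps'$ depend only on $b_0$.

\medskip\noindent
\underline{The two pools.}
Take a pool $\Omega_1\subseteq M'$ with parameters $(1/20,R_1)$, and obtain $Y,O,T_0$ from Lemma~\ref{lem:bulk}.
Let $T=T_0\cup T_O$, with $T_O$ from Lemma~\ref{lem:local}.
Then $|T|=O(n^{1-\eta})$.

Next take $\lceil100k_2^2R_2n/\eps'\rceil$ further items; there are enough if $C_0$ is large in terms of $b_0$.
Independently declare each of them \emph{hidden} with probability $n^{-\gamma_2}$.
Call such an item \emph{eligible} if it is hidden or if $|q_j-\frac12|\le\eps'$.
With high probability at least $100k_2^2R_2n$ items are eligible, and we let $\Omega_2$ consist of the first that many.
Conditioned on the set of eligible items, the members of $\Omega_2$ are hidden independently, each with probability $\Theta(n^{-\gamma_2})$.

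Apply Section~\ref{sec:packets} and Lemma~\ref{lem:select} to $\Omega_2$ with parameters $(\gamma_2,R_2)$, without looking at which items are hidden.
In the rest of the proof, slots refer to this pool.
The defaults of an agent contain $O(1)$ items.
So, with high probability, they contain at most $2/\gamma_2$ hidden items for every agent.

Consider the $t=R_2|T|$ slots of the agents in $T$.
By \eqref{eq:spread} and Lemma~\ref{lem:select}(a), for each of them we can greedily choose $\Omega(n^{1-\gamma_2})$ disjoint petals inside $V$ from the piece of its default.
With high probability, $\Omega(n^{1-2\gamma_2})$ of these contain exactly one hidden item.
Let $L=\lceil n^{\eta/2}\rceil$.
Since $k_2tL=O(n^{1-\eta/2})=o(n^{1-2\gamma_2})$, we can greedily select $L$ such petals for each slot so that all $tL$ are disjoint.
Call them the \emph{options}.

The cells containing the qualities of the hidden items in the options form a $t\times L$ array.
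This array is uniform and independent of all other qualities and of all choices made so far.
Condition on those choices, and on all qualities except those of the array items and of $Y\cup O$.

\medskip\noindent
\underline{The allocation for a given view.}
A view $\mathcal W$ selects one option for each of the $t$ slots, namely the blank one.
We allocate the items outside $Y\cup O$ in three parts.
\begin{enumerate}
\item[(i)] Each of the $t$ slots receives its core together with its selected option.
Every other slot receives its default.
The prices are given by \eqref{eq:price}, reduced by the common amount $\sigma k_2R_2/2$.
\item[(ii)] The fewer than $n$ items of the unselected options are allocated by Lemma~\ref{lem:local}.
\item[(iii)] The remaining items of $M'\setminus(Y\cup O)$ are allocated with prices in $[0,4]$.
\end{enumerate}
Let $p(\mathcal W)$ be the sum of $p^0$ and these three price vectors, evaluated with two substitutions.
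Each selected array item is assigned quality $1/2$.
Each unselected array item is assigned the midpoint of the cell shown in $\mathcal W$.
Thus $p(\mathcal W)$ is determined by the view.

In part (i), the packet prices contribute at most $2k_2$.
Relative to quality $1/2$, the items that are not hidden contribute at most $\sigma k_2R_2\eps'\le1$ in absolute value.
The hidden items in defaults contribute at most $1/\gamma_2$.
Parts (ii) and (iii) contribute at most $2$ and $4$.
Hence $\|p(\mathcal W)\|_\infty\le b_1$, and Lemma~\ref{lem:bulk} applies to $p(\mathcal W)$.

Call $\mathcal W$ \emph{good} if the conclusion of that lemma holds.
By Markov's inequality, with high probability over the qualities of $Y\cup O$, a $1-o(1)$ fraction of all views are good.
Fix such qualities.

For a good view, take $p'$ and $p^*$ from Lemma~\ref{lem:bulk}.
Allocate the unused part of $O$ by Lemma~\ref{lem:local}, with prices $p''$.
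All of $M'$ is now allocated.
Define the deficit of agent $i$ as
\[
r_i=p^*-p_i(\mathcal W)-p'_i-p''_i .
\]
For $i\notin T$ we have $p''_i=0$, and so $r_i=O(\delta)$.
For $i\in T$, comparison with an agent outside $T$ gives $|r_i|\le2b_1+2k+\sigma kR_1+3\le b_2$.
Define a completion rule that fills each blank belonging to $i\in T$ with the cell of
\[
\frac12+\frac{r_i}{\sigma R_2}\in[0,1].
\]
Views that are not good are completed arbitrarily.

\medskip\noindent
\underline{Choosing the view.}
Apply Lemma~\ref{lem:overwrite} with $\nu=\lceil8/\eta\rceil$.
Since $2D^5/L=O(n^{-\eta/4})$, its failure probability is $O(1/n)$.
The coupled view is uniform, so it is good with high probability.
Thus, with high probability, there is a good view whose completion gives the true quality of every array item up to $O(\delta)$.

Use the allocation of this view, with its true prices.
Each agent holds at most one unselected array item, which causes an error of $O(\delta)$.
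For $i\in T$, the $R_2$ selected array items raise her price by $r_i+O(\delta)$ relative to the substituted value.
Therefore, for every agent, $p_i^0$ plus her true price equals $p^*+O(\delta)$.
\end{proof}

\section{Envy-Freeness}

We now derive the theorems stated in the introduction.

\subsection{Non-Existence}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $r=\lfloor m/n\rfloor<m/n$, so that $2\sigma(r+1)<1$.
Every allocation has a bundle with at most $r$ items and a bundle with at least $r+1$ items.
In the first case of the theorem, utilities lie in $[1-\sigma,1+\sigma]$.
Since $r(1+\sigma)<(r+1)(1-\sigma)$, the holder of the smaller bundle is envious.
In the second case, disutilities lie in $[1-2\sigma,1]$.
Since $(r+1)(1-2\sigma)>r$, the holder of the larger bundle is envious.
\end{proof}

\subsection{Existence}

We take $c=\eta/60$ in both existence theorems.

\begin{proof}[Proof of Theorem~\ref{thm:subsidy}]
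Apply Theorem~\ref{thm:equal} with $M'=M$ and $p^0=0$.
Pay agent $i$ the amount $\max_{i'}p_{i'}-p_i$, which is $O(\delta)$ and hence at most $n^{-c}$.
The definition of a priced allocation says that no envy remains.
\end{proof}

It remains to create a margin.
This is the only place where the base values need to be random.
The argument is in the style of the isolation lemmas of \citet{BeierVo06}.

\begin{lemma}\label{lem:margin}
Suppose that the base values are independent with densities at most $\phi$, and let $h$ be a positive integer.
With probability at least $1-n^2(8\phi\Delta)^h$, a given set of $2hn$ items has a priced allocation with margin $\Delta$ and prices in $[0,6h]$.
\end{lemma}

\begin{proof}
Split the items into $h$ groups of size $2n$.
Within a group, give each agent two items so as to maximize the total base value.
This allocation $A$ is almost surely unique.
Duality gives numbers $\alpha_i$ and $p(j)$ with $v_i(j)\le\alpha_i+p(j)$, with equality for $j\in A_i$.
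Price each bundle at the sum of its item prices.
These bundle prices differ by at most $4$.
After a common shift and the addition of $\sigma q(A_i)$, they lie in $[0,6]$.

Fix distinct agents $i,i'$, and write $A_{i'}=\{j,j'\}$.
The slack of agent $i$ with respect to $A_{i'}$ is
\[
(\alpha_i+p(j)-v_i(j))+(\alpha_i+p(j')-v_i(j')).
\]
Both terms are nonnegative, so the slack is at least their absolute difference, which equals
\begin{equation}\label{eq:gap}
\big|(v_{i'}(j)-v_i(j))-(v_{i'}(j')-v_i(j'))\big| .
\end{equation}

For an item $j$, let $A^{(j)}$ be the best allocation of the group, with two items per agent, that does not give $j$ to $i$.
It does not depend on $v_i(j)$, and it equals $A$ unless $j\in A_i$.
By conditioning on all values except $v_i(j)$, we see that the probability that $j\in A_{i'}$ and \eqref{eq:gap} is below $\Delta$ is at most
\[
2\phi\Delta\cdot\Pr[j\in A^{(j)}_{i'}]\le2\phi\Delta\cdot\Pr[j\in A_i\cup A_{i'}].
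\]
Summing over $j$ shows that the slack is below $\Delta$ with probability at most $8\phi\Delta$.
The groups are independent, and their slacks are nonnegative and add up.
A union bound over all pairs of agents completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta=n^{-\eta/30}$ and $h=\lceil180/\eta\rceil$.
Apply Lemma~\ref{lem:margin} with $\phi=n^c$ to the first $2hn$ items.
With probability $1-O(1/n)$, they have a priced allocation with margin $\Delta$ and prices $p^0\in[0,6h]^n$.

Condition on all base values and on the qualities of these items.
Let $C=C_0+2h$, where $C_0$ is given by Theorem~\ref{thm:equal} for $b_0=6h$.
At least $C_0n/\sigma$ items remain, and we apply that theorem to them.
With high probability, merging the two priced allocations gives an allocation $A$ of $M$ such that, for all distinct $i,i'\in N$,
\[
u_i(A_i)-u_i(A_{i'})\ge\Delta+(p_i^0+p_i)-(p_{i'}^0+p_{i'})\ge n^{-\eta/30}-O(n^{-\eta/20})>0 .
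\]
Hence $A$ is envy-free.
\end{proof}

\section{Discussion}

We have shown that, under common noise of fixed width $\sigma$ and a small amount of private noise, $\Theta(n/\sigma)$ items are necessary and sufficient to make envy-freeness likely for every bounded additive instance.
This puts the contrast found by \citet{MS25} in perspective.
With i.i.d.\ goods, every item is worth almost exactly $1$ to its highest bidders, so the price of a bundle is essentially its size, and divisibility matters.
With i.i.d.\ chores, the corresponding number is $0$, so bundles of different sizes can have the same price.
Random qualities allow prices to be equalized in both cases, and for arbitrary base values as well.

Several questions remain.
Our proof chooses the view nonconstructively, and it would be valuable to have an efficient algorithm and a moderate constant $C$.
We also do not know whether private noise of width $n^{-K}$, for an arbitrary constant $K$, still permits a linear bound.
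Another natural model lets quality multiply the base values, in which case it no longer acts as a common currency.
Finally, our results do not determine the best constant for i.i.d.\ chores, which Manurangsi and Suksompong placed between $1.1256$ and $2$.

\end{document}
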